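# On the Mask Schedule and the Stability of Distributed Sub-model Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sub-model training, each client updates only a fraction $p$ of the parameters. Deng, Qiao and Mahdavi argued that this makes training more stable, and obtained the same leading bound for random masks and for shuffled rolling windows. We show that the gain depends on how successive masks overlap. Shuffled windows reduce the worst-case generalization gap by a factor $\Theta(\sqrt p)$ on convex losses, and reduce its growth exponent by a factor $\Theta(p)$ on nonconvex losses. Both factors are optimal. The same windows in cyclic order can give no gain at all. We determine their convex gap up to constants, and show that their nonconvex exponent has a phase transition at $\eta LKs=\pi/2$, for stepsize $\eta$, smoothness $L$, $K$ local steps and window length $s$. Random masks keep the convex gain but lose the nonconvex one when local training is long.

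## 1 Introduction

We study how well $N$ clients, each holding $n$ independent samples from its own distribution $\mathcal D_i$, generalize on the objective

$$F(w)=\frac1N\sum_{i=1}^N\mathbb E_{z\sim\mathcal D_i}\,\ell(w;z),\qquad w\in\mathbb R^d .$$

If a client cannot hold all $d$ parameters, the server sends it a sub-model selected by a mask. The mask may be drawn at random. It may also be a window of $s=pd$ consecutive coordinates that advances by one position per round, as in FedRolex [1]. Deng, Qiao and Mahdavi [2] proposed to shuffle these windows in every epoch.

The stability analysis in [2] suggests that smaller sub-models generalize better. It covers convex losses and gives upper bounds in which the masks enter through problem constants. It does not separate one schedule from another. This leads to our question: *among schedules that train every parameter equally often, which ones make training more stable, and by how much?*

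For full-model training, the worst-case generalization gap after $T$ rounds is of order $B$ on convex losses and grows like $\gamma^T$ on nonconvex losses, where

$$B=\frac{\eta\delta^2KT}{Nn},\qquad \gamma=(1+\eta L)^K,$$

and $\delta$ bounds the gradient noise. Write $\gamma^{\chi T}$ for the nonconvex growth under masking, and put $\beta=\eta LKs$. Under the side conditions stated in the theorems, the answer is as follows.

| Schedule | Convex gap divided by $B$ | Nonconvex exponent $\chi$ |
|---|---|---|
| Any shared masks of density $p$ | $\Omega(\sqrt p)$ | at least $p$ |
| Random masks | $\Theta(\sqrt p)$ | $O(p)$ if $\eta LK\le1$; near $1$ if $\eta LK\gg\log(e/p)$ |
| Shuffled windows | $\Theta(\sqrt p)$ | between $p$ and $2ep$, for every $K$ |
| Cyclic windows | $\Theta(\min\{1,\sqrt{p+\beta s/T}\})$ | $\Theta(p)$ if $\beta<\pi/2$; $\Theta(1)$ if $\beta>\pi/2$ |

**Contribution.** Our results are the following.

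- We bound the gain that any schedule can give. Random masks attain this limit on convex losses, but can lose almost all of the gain on nonconvex ones (Section 2).
- We bound the gap by a combinatorial *depth* of the schedule, and show that shuffling lowers the depth from $T$ to $O(pT)$ (Section 3). Of the three schedules, only that of [2] keeps the optimal gain for every stepsize $\eta\le 1/L$ and every $K$.
- For the cyclic order we give matching convex bounds. We also find the nonconvex growth rate, exactly for $K=1$ and in the long-window limit for every $K$ (Section 4).

All lower bounds concern the generalization gap itself, not only stability. Further related work and the proofs are in the appendix.

## 2 Stability under Random Sampling

In round $t=0,\dots,T-1$, client $i$ receives a mask $m_t^i\in\{0,1\}^d$. We identify a mask with its support and write $P_t^i=\operatorname{diag}(m_t^i)$. Starting from $w_0=0$, the algorithm is

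$$v_0^i=w_t,\qquad v_{k+1}^i=v_k^i-\eta P_t^i\nabla\ell(P_t^iv_k^i;\xi_{t,k}^i),\qquad w_{t+1}=\frac1N\sum_{i=1}^Nv_K^i. \tag{1}$$

Each $\xi^i_{t,k}$ is drawn independently and uniformly from the data of client $i$. The masks are independent of the data and of these draws. This is the update of [2], without its projection and final gradient step. We call the masks *shared* if they do not depend on $i$.

**Assumption 1 (Smoothness and bounded noise).** Each $\ell(\cdot;z)$ is $L$-smooth, $\ell(0;\cdot)$ is integrable, and $\|\nabla\ell(w;z)-\nabla\ell(w;z')\|\le2\delta$ for all $w,z,z'$.

The noise condition holds for every $\delta$-Lipschitz loss. Throughout, $0<\eta\le1/L$. An *instance* is a loss, together with client distributions, that satisfies Assumption 1. It is convex if every $\ell(\cdot;z)$ is convex.

**Definition 1.** Let $F_S$ be the empirical objective. For a mask sequence $\mathbf m$, the generalization gap is

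$$\epsilon(\mathbf m)=\big|\mathbb E[F(w_T)-F_S(w_T)]\big|,$$

with expectation over the data and the draws. Its supremum over all instances is $\mathcal E(\mathbf m)$, and its supremum over convex instances is $\mathcal E_{\rm cvx}(\mathbf m)$.

We begin with the limits that apply to every schedule.

**Theorem 1.** (a) There is a convex instance such that, for every mask sequence,

$$\epsilon(\mathbf m)\ge\frac B2\Big(\frac1{NT}\sum_{i,t}\sqrt{|m_t^i|/d}-\frac1{\sqrt T}\Big).$$

(b) Every sequence of shared masks of size $pd$ has $\mathcal E(\mathbf m)\ge\frac{\delta^2}{LNn}(\gamma^{pT}-1)$.

### 2.1 Stability in Convex Setting

For the rest of this section, all mask entries are independent, and those of client $i$ equal $1$ with probability $p_i$. Put

$$\sigma=\sqrt{(1+n/K)/T}.$$

The condition $\sigma\lesssim\sqrt p$ says roughly that each parameter is trained on each example at least once on average.

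**Theorem 2.** Every convex instance satisfies

$$\mathbb E_{\mathbf m}\,\epsilon(\mathbf m)\le2B\Big(\frac2N\sum_i\sqrt{p_i}+\sigma\Big).$$

If all $p_i\ge1/d$ and $\sigma\le\frac1{2N}\sum_i\sqrt{p_i}$, then the worst case of the left side is $\Theta\big(\frac BN\sum_i\sqrt{p_i}\big)$.

**■ Comparison to existing works.** Hardt, Recht and Singer [3] explain the stability of dropout by a smaller gradient norm. Wang, Wu and Lei [4] obtain a factor $d^{-1/2}$ for randomized coordinate descent in the same way. This explanation fails for (1), because the gradient depends on the mask and can lie entirely inside it. In the instance of Theorem 1(a), the masked noise is of order $\delta$ for every density. The leading term of [2, Theorem 5] therefore does not decrease with $p$ on that instance. Theorem 2 still gains $\sqrt p$, because a fresh mask captures little of the perturbation accumulated so far. Our noise bound is uniform, whereas [2] bounds a variance.

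### 2.2 Stability in Nonconvex Setting

**Theorem 3.** (a) With $\bar p=\frac1N\sum_ip_i$, every instance satisfies

$$\mathbb E_{\mathbf m}\,\epsilon(\mathbf m)\le2\gamma B\big(1+\bar p(\gamma^2-1)\big)^{T/2}.$$

(b) Let $p_i=p$, $\eta LK\ge1$ and $T\ge2$. There is a quadratic instance such that, with probability at least $1-TN^2e^{-p^2d/8}$ over the masks,

$$\epsilon(\mathbf m)\ge\frac B{KT}\Big(\frac{p^2\gamma}{4e}\Big)^T.$$

For $\eta LK\le1$, the bound in (a) is at most $2B\gamma^{1+4\bar pT}$. For comparison, the nonconvex bound of [4], where $p=1/d$, has $\sqrt p$ in the exponent. Part (b) shows that the gain in the exponent disappears when $\eta LK\gg\log(e/p)$.

## 3 Stability under Shuffled Rolling Masking

From now on the masks are shared and nonempty. The windows are $I_j=\{j,\dots,j+s-1\}$ modulo $d$, and $p=s/d$. An epoch has $d$ rounds and uses each window once, and $T$ is a multiple of $d$. The *shuffled* schedule draws an independent uniform order for each epoch.

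**Definition 2.** A *chain* is a sequence of rounds $t_1<\dots<t_k$ in which the masks of $t_a$ and $t_{a+1}$ intersect for every $a$. The *depth* $H$ of a mask sequence is the length of its longest chain.

If the masks are dropped in turn like rigid Tetris pieces, $H$ is the height of the pile.

**Theorem 4.** Every sequence of shared masks of depth $H$ satisfies

$$\mathcal E_{\rm cvx}\le2B\big(2\sqrt{H/T}+\sigma\big),\qquad \mathcal E\le2B\gamma^H.$$

If $\eta LK\ge1$, then also $\mathcal E\ge\frac B{KT}\big(\frac\gamma{2ed}\big)^H$. In particular, $\log\mathcal E/\log\gamma\to H$ as $K\to\infty$.

**Lemma 1.** With probability at least $1-\nu$, the shuffled schedule has $H\le2epT+\log\frac1{p\nu}$.

Together with Theorem 1, these give the following result.

**Corollary 1.** With probability at least $1-\nu$, the shuffled schedule satisfies

$$\frac{\delta^2}{LNn}(\gamma^{pT}-1)\le\mathcal E\le2B\gamma^{2epT+\log(1/(p\nu))}.$$

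If $\sigma\le\sqrt p/2$ and $pT\ge\log\frac1{p\nu}$, then on the same event $\mathcal E_{\rm cvx}=\Theta(\sqrt p\,B)$.

These bounds hold even for a loss chosen after the permutations are revealed.

**Remark 1.** If $s$ divides $d$, a fixed order works too. Visit the disjoint windows $I_0,I_s,I_{2s},\dots$, then $I_1,I_{s+1},\dots$, and so on. A chain uses at most one window from each group, so $H\le pT$. This order attains the smallest possible exponent, $\chi=p$.

## 4 Stability under Cyclic Rolling Masking

The *cyclic* schedule uses $I_t$ in round $t$. For $s\ge2$ its depth is $T$, so a perturbation might remain inside the window by travelling with it. Whether the loss can move a perturbation fast enough depends on $\beta=\eta LKs$.

### 4.1 Stability in Convex Setting

**Theorem 5.** Let $2\le s\le d/4$ and $\sigma\le\sqrt p/2$. The cyclic schedule satisfies, with absolute constants,

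$$\mathcal E_{\rm cvx}=\Theta\Big(B\min\Big\{1,\sqrt{p+\beta s/T}\Big\}\Big).$$

Thus for $T\le\eta LKs^2$ the worst-case gap has the same order as in full-model training, however small $p$ is. Reordering the same windows improves it by a factor $\sqrt p$.

### 4.2 Stability in Nonconvex Setting

For $r>1$, define the $s\times s$ matrix

$$(V_r)_{kj}=\sum_{\substack{l\ge1\\ l\equiv k-j\ (\mathrm{mod}\ d)}}r^{-l}=r^{-(k-j)}\Big(\mathbb 1_{k>j}+\frac1{r^d-1}\Big),\qquad 0\le k,j<s.$$

Its operator norm decreases continuously and strictly from $\infty$ to $0$ as $r$ grows. Let $r_\pm$ be the unique solutions of $\alpha_\pm\|V_r\|=1$, where

$$\alpha_-=1-(1-\eta L)^K,\qquad\alpha_+=(1+\eta L)^K-1.$$

**Theorem 6.** For $s\ge2$, the cyclic schedule satisfies

$$\frac B{KT}(r_--1)\,r_-^{T-1}\le\mathcal E\le11\gamma BT^{3/2}\,r_+^T.$$

For $K=1$ we have $r_-=r_+$, so the growth rate is exact. The two rates also agree in the long-window limit.

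**Corollary 2 (Phase transition).** Let $\chi$ be any limit point of $\log\mathcal E/(T\log\gamma)$ as $T\to\infty$. Let $s\to\infty$ and $p\to0$, with $\beta$ fixed and $K$ arbitrary.

- If $\beta<\pi/2$, then $\displaystyle\frac\chi p\to\frac1\beta\log\tan\Big(\frac\pi4+\frac\beta2\Big)$.
- If $\beta>\pi/2$, then $\chi\to|\cos\omega|$, where $\omega\in(\pi/2,\pi)$ solves $\omega=\beta\sin\omega$.

At $\beta=5$, for example, a window covering a vanishing fraction of the model retains about $85\%$ of the full-model exponent.

### 4.3 On Quadratic Losses

The sharp lower bounds above use losses whose Hessian changes along the trajectory. A constant Hessian already separates the two orders.

**Proposition 1.** (a) Suppose $2(s+1)$ divides $d$ and $T\le s^2$. There is a convex quadratic instance on which the cyclic order has $\liminf_{K\to\infty}\epsilon/B=\Omega(\sqrt p)$. On the same instance, under the conditions and on the event of Corollary 1, the shuffled order has $\epsilon/B=O(p)$.

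(b) Suppose $3$ divides $s$ and $\beta\ge3$. There is a quadratic instance on which the cyclic order has

$$\epsilon\ge\frac B{KT}\Big(\frac{p\,\gamma^{s/3}}{6e}\Big)^{\lfloor3T/s\rfloor}.$$

Part (b) gives nearly the full-model exponent when $\beta\gg\log(e/p)$.

## 5 Conclusions & Directions for Future Work

The size of a sub-model limits how much stability it can provide, and the schedule decides whether that limit is reached. Both ingredients of the schedule in [2] matter. Without shuffling, a perturbation can travel with the window. With random masks in place of windows, it can pass from each mask to the next through their overlap.

Our results are worst-case statements about the generalization gap. Excess risk also includes optimization error, which masking can increase. The sharp lower bounds use a data-independent gradient much larger than $\delta$, and the exponential ones use unbounded losses. It remains open to find the tight rates when the whole gradient is $O(\delta)$, when clients have unequal windows, and when the masks select neurons of a network.

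# Appendix

**Organization.** Appendix A covers further related work. Appendix B develops the common tools. Appendices C, D and E prove the results of Sections 2, 3 and 4.

## A Additional Related Works

**Stability.** The link between stability and generalization is from [5], and the coupling of two SGD runs is from [3]. Full-model federated training is treated in [6], and lower bounds for unmasked SGD in [7]. To our knowledge, no earlier work proves generalization lower bounds for sub-model training or separates mask orders by stability.

**Masked training.** The works [8, 9] study convergence and bias, and [10] studies the curvature penalty induced by masking updates. Cyclic and random orders are known to differ in the convergence rate of coordinate descent [11]. There the blocks are disjoint, whereas our separation comes from overlap.

**Borrowed tools.** Sorting commuting rounds into levels is the Cartier–Foata normal form of a heap of pieces [12]. Lemma 1 uses the familiar first-moment bound for longest chains. Theorem 6 is a small-gain argument, which is tight for the same reason as in the theory of positive systems [13]. The constant $\pi/2$ is the reciprocal of the classical norm of the Volterra operator.

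## B Technical Lemmas

### B.1 Coupling two runs

Obtain $S'$ from $S$ by resampling one uniformly chosen example, and let $i$ be the client holding it. Run (1) on both datasets with the same masks and sample indices. Put $\Delta_t=w_t-w_t'$.

**Lemma 2.** $\epsilon(\mathbf m)\le\delta\,\mathbb E\|\Delta_T\|$.

*Proof.* Let $z$ and $z'$ be the old and new examples. The function $\phi=\ell(\cdot;z')-\ell(\cdot;z)$ is $2\delta$-Lipschitz, and the signed gap equals $\mathbb E\phi(w_T)$. By exchanging $z$ and $z'$, it also equals $-\mathbb E\phi(w_T')$. Average the two expressions. ∎

In all upper bounds we condition on $S$, $S'$ and the replaced position. Let $b_t$ be $2\eta\delta/N$ times the number of draws of that position in round $t$. This number is $\mathrm{Bin}(K,1/n)$. Hence $\bar b=\mathbb Eb_t$ satisfies

$$\delta\bar bT=2B,\qquad\sum_t\mathbb Eb_t^2\le(\bar bT\sigma)^2. \tag{2}$$

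**Lemma 3 (One round).** We can write $\Delta_{t+1}=\Delta_t+u_t+f_t$ with $u_t=\frac1N\sum_ju_t^j$, where $u_t^j$ is supported on $m_t^j$, $f_t$ is supported on $m_t^i$, and

$$\|u_t^j\|\le(\gamma-1)\|P_t^j\Delta_t\|,\qquad\|f_t\|\le\gamma b_t.$$

For convex instances,

$$\|P_t^j\Delta_t+u_t^j\|^2\le\|P_t^j\Delta_t\|^2-\frac{\|u_t^j\|^2}{\eta LK},\qquad\|f_t\|\le b_t.$$

*Proof.* Let $\Phi^j$ and $\Phi'^j$ be the $K$-step maps of client $j$ on $S$ and $S'$. They agree for $j\ne i$. Set

$$u_t^j=\Phi^j(w_t)-\Phi^j(w_t')-\Delta_t,\qquad f_t=\tfrac1N\big(\Phi^i(w_t')-\Phi'^i(w_t')\big).$$

Consider a step in which two runs use the same example, and let $a$ be their difference restricted to the mask. The step sends $a$ to $a-\eta h$ with $\|h\|\le L\|a\|$. Summing a geometric series gives the first bound on $u_t^j$.

In the convex case, cocoercivity gives $\langle h,a\rangle\ge\|h\|^2/L$. Since $\eta L\le1$,

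$$\|a-\eta h\|^2\le\|a\|^2-\frac{\|\eta h\|^2}{\eta L}.$$

Sum over the $K$ steps and apply Cauchy–Schwarz.

Finally, each draw of the replaced position adds at most $2\eta\delta$ to the local difference. The remaining steps expand it by at most $\gamma$, and by at most $1$ in the convex case. ∎

### B.2 Quadratic instances

In all lower bounds, $z$ is uniform on $\{\pm1\}$ at every client. Consider

$$\ell(w;z)=\tfrac12w^\top Qw-\delta z\langle g,w\rangle,$$

with $Q$ symmetric, $\|Q\|\le L$ and $\|g\|\le1$. Then $F(w)-F_S(w)=\delta\bar z\langle g,w\rangle$, where $\bar z$ is the mean of all labels. The output is linear in the drawn labels, and each of them satisfies $\mathbb E[z\bar z]=1/(Nn)$. Therefore

$$\epsilon=\frac B{KT}|\langle g,Y_T\rangle|, \tag{3}$$

where $Y$ starts at $0$, takes local steps $Y\mapsto(I-\eta PQP)Y+Pg$, and is averaged after each round. Inequalities between vectors or matrices are entrywise.

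**Lemma 4.** Let $M\ge1/(\eta L)$ be an integer and put $\Gamma=(1+\eta L)^M/(2e)$. There is a quadratic instance with $g=\mathbf 1/\sqrt d$ and the following properties.

1. No step decreases an entry of $Y\ge0$.
2. Any $M$ consecutive steps in which a set $J$ is active send $Y\ge0$ to at least
$$\Gamma\Big(\frac{\langle\mathbf 1_J,Y\rangle}d+\frac1{\sqrt d}\Big)\mathbf 1_J. \tag{4}$$
3. Suppose the masks are shared, and $J_1,\dots,J_k$ are active in $k$ disjoint blocks of $M$ steps, in this order. If all $|J_a|$ and $|J_a\cap J_{a+1}|$ are at least $\zeta d$, then $\epsilon\ge\frac B{KT}(\zeta\Gamma)^k$.

*Proof.* Take $Q=-L\big((1-\varepsilon)I+\varepsilon\mathbf 1\mathbf 1^\top/d\big)$ with $\varepsilon=1/(\eta LM)$. Every step matrix is at least $I$, which gives the first claim.

When $J$ is active, the step matrix is at least $aP_J+\mathbf 1_J\mathbf 1_J^\top/(Md)$, where $a=1+\eta L-1/M$. The $M$th power of this matrix is at least $a^{M-1}\mathbf 1_J\mathbf 1_J^\top/d$. The term $Pg$ added in the first step contributes at least $a^{M-1}\mathbf 1_J/\sqrt d$. Since $a\ge(1+\eta L)(1-1/M)$, we have $a^{M-1}\ge\Gamma$, and (4) follows.

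By induction, $Y\ge\Gamma^k\zeta^{k-1}\mathbf 1_{J_k}/\sqrt d$ after block $k$. Now apply (3). ∎

### B.3 Placing quadratics along the trajectory

We next build one loss that presents a different quadratic at each query point. A large deterministic drift keeps the query points far apart.

Fix $0<\mu<L/2$ and put $c=1-2\mu/L$. The *reference run* is (1) applied to the loss $\frac\mu2\|w-\mathbf 1\|^2$. It sends each active coordinate $v$ to $v+\eta\mu(1-v)$. Its coordinates therefore stay in $[0,1)$ and increase strictly whenever they are active. Let $X$ be the finite set of its query points $P_t^iv_k^i$ and its outputs, over all mask sequences.

**Lemma 5.** Assign to each $x\in X$ a symmetric matrix $Q_x$ with $\|Q_x\|\le L$ and a vector $g_x$ with $\|g_x\|\le1$. There is an instance such that, for every mask sequence,

$$\epsilon=c^2\frac B{KT}|\langle g_{x_{\rm out}},Y_T\rangle|.$$

Here $x_{\rm out}$ is the reference output. The vector $Y$ starts at $0$, is averaged after each round, and takes the step

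$$Y\mapsto Y-\eta P(\mu I+cQ_x)PY+Pg_x$$

when the reference query is $x$. The instance is convex if all $Q_x$ are positive semidefinite.

*Proof.* Put $\rho=2^{KT}\delta/L$. Let $\kappa:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For small $\varepsilon>0$, define $\varphi(y)=\kappa(\varepsilon\log(\|y\|/\rho))$ and $\varphi(0)=1$. Then $\varphi$ has compact support and equals $1$ on $\|y\|\le\rho$. Moreover,

$$\|\nabla\varphi\|=O(\varepsilon/\|y\|),\qquad\|\nabla^2\varphi\|=O(\varepsilon/\|y\|^2).$$

Let $q_x(y;z)=\frac12y^\top Q_xy-\delta z\langle g_x,y\rangle$. For $\|y\|\ge\rho$ we have $|q_x|\le2L\|y\|^2$ and $\|\nabla q_x\|\le2L\|y\|$. The product rule gives

$$\|\nabla^2(\varphi q_x)-\varphi Q_x\|=O(\varepsilon L),\qquad\|\nabla(\varphi\langle g_x,\cdot\rangle)\|\le1+O(\varepsilon).$$

Choose $\varepsilon$ so that these are at most $\mu$ and $1/c$, respectively. Define

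$$\ell(w;z)=\frac\mu2\|w-\Lambda\mathbf 1\|^2+c\sum_{x\in X}\varphi(w-\Lambda x)\,q_x(w-\Lambda x;z),$$

with $\Lambda$ so large that the terms of the sum have disjoint supports. The Hessian has norm at most $2\mu+cL=L$, and it is positive semidefinite if all $Q_x$ are. The two gradients differ by at most $2\delta$. Thus Assumption 1 holds.

Write each iterate as $\Lambda$ times the reference iterate, plus $y$. While $\|y\|\le\rho$, the query is $\Lambda x+Py$ and the step is

$$y\mapsto y-\eta P(\mu I+cQ_x)Py+c\eta\delta zPg_x.$$

The new norm is at most $2\|y\|+\delta/L$. By induction, $\|y\|\le\rho$ throughout the run. At the output, $F-F_S=c\delta\bar z\langle g_{x_{\rm out}},y\rangle$, and we conclude as in (3). ∎

**Lemma 6.** Consider the cyclic schedule with $s\ge2$, and number its local steps $\tau=0,\dots,KT-1$. Let the symmetric matrix $Q_\tau$ and the vector $g_\tau$ be supported on the window of step $\tau$, with $\|Q_\tau\|\le L$ and $\|g_\tau\|\le1$. Define

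$$Z_0=0,\qquad Z_{\tau+1}=(I-\eta Q_\tau)Z_\tau+g_\tau.$$

Then $\mathcal E\ge\frac B{KT}\|Z_{KT}\|$. If all $Q_\tau$ are positive semidefinite, the same bound holds for $\mathcal E_{\rm cvx}$.

*Proof.* All clients have the same reference run. We check that its $KT$ queries and its output are distinct. The first query is $0$. Every later query $x$ has a coordinate $x_j>0$, because consecutive steps share an active coordinate. In every subsequent query, coordinate $j$ is either $0$ or larger than $x_j$, and in the output it is larger.

We may therefore assign $(Q_\tau,g_\tau)$ to query $\tau$, and a unit vector in the direction of $Z_{KT}$ to the output. Apply Lemma 5 and let $\mu\to0$. ∎

## C Proofs for Section 2

### C.1 Proof of Theorem 1

(a) In Lemma 5, take $Q_x=0$. Let $g_x$ be the indicator of $\operatorname{supp}x$ scaled to unit norm, with $g_0=0$. All vectors are nonnegative, so

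$$Y_T\ge(1-\eta\mu)^{KT}\frac1N\sum_{i,t,k}g_{x_{t,k}^i},$$

where $x^i_{t,k}$ are the reference queries. The support of the output contains that of every query $x$. Hence $\langle g_{x_{\rm out}},g_x\rangle\ge\sqrt{|\operatorname{supp}x|/d}$.

Let $d_t$ count the coordinates that are active for the first time in round $t$, at any client. Then

$$\sqrt{|\operatorname{supp}x^i_{t,k}|}\ge\sqrt{|m_t^i|}-\sqrt{d_t},\qquad\sum_t\sqrt{d_t}\le\sqrt{Td}.$$

The claim follows by choosing $\mu$ with $c^2(1-\eta\mu)^{KT}\ge\frac12$.

(b) In (3), take $Q=-LI$ and $g=\mathbf 1/\sqrt d$. If coordinate $j$ is active in $n_j$ rounds, then $(Y_T)_j=(\gamma^{n_j}-1)/(\eta L\sqrt d)$. The mean of the $n_j$ is $pT$, so Jensen's inequality gives the claim. ∎

### C.2 Proof of Theorem 2

Condition on the past and on the indices drawn in round $t$. This fixes $\Delta_t$ and $b_t$. For $j\ne i$, the vector $\Delta_t+u_t^j$ is independent of $m_t^i$ and has norm at most $\|\Delta_t\|$. For $j=i$, Lemma 3 gives $\|P_t^i(\Delta_t+u_t^i)\|\le\|P_t^i\Delta_t\|$. Thus $\|P_t^i(\Delta_t+u_t)\|$ has conditional mean at most $\sqrt{p_i}\|\Delta_t\|$.

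Since $f_t$ is supported on $m_t^i$,

$$\mathbb E\|\Delta_{t+1}\|^2\le\mathbb E\|\Delta_t\|^2+2\bar b\sqrt{p_i}\,\mathbb E\|\Delta_t\|+\mathbb Eb_t^2.$$

Put $D^2=\max_{t\le T}\mathbb E\|\Delta_t\|^2$. Summing and using (2) gives

$$D^2\le2\bar bT\sqrt{p_i}\,D+(\bar bT\sigma)^2,$$

so $D\le\bar bT(2\sqrt{p_i}+\sigma)$. Lemma 2 yields the upper bound.

For $U\sim\mathrm{Bin}(d,p_i)$ with $p_id\ge1$, Hölder's inequality gives

$$\mathbb E\sqrt U\ge\frac{(\mathbb EU)^{3/2}}{(\mathbb EU^2)^{1/2}}\ge\sqrt{p_id/2}.$$

Since $T^{-1/2}\le\sigma$, Theorem 1(a) yields the lower bound. ∎

### C.3 Proof of Theorem 3

(a) By Lemma 3,

$$\|\Delta_t+u_t^j\|^2\le\|\Delta_t\|^2+(\gamma^2-1)\|P_t^j\Delta_t\|^2.$$

Average over $j$ and over the fresh masks, and apply Jensen's inequality:

$$\mathbb E\|\Delta_{t+1}\|\le\sqrt{1+\bar p(\gamma^2-1)}\;\mathbb E\|\Delta_t\|+\gamma\bar b.$$

Unroll this recursion and use Lemma 2 and (2).

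(b) Let $\zeta=p^2/2$. By the Chernoff bound and a union bound, all overlaps $|m_t^i\cap m_{t+1}^j|$ are at least $\zeta d$ with the stated probability. Use Lemma 4 with $M=K$. Induction with (4) gives

$$Y_{t+1}\ge\frac{\Gamma^{t+1}\zeta^t}{N\sqrt d}\sum_im_t^i.$$

Hence $\langle g,Y_T\rangle\ge(\zeta\Gamma)^T$, and (3) applies. ∎

## D Proofs for Section 3

### D.1 Proof of Theorem 4

Define the *level* of round $t$ as the length of the longest chain ending at $t$. If $t<t'$ and their masks intersect, then $t$ has the smaller level. In particular, masks on one level are disjoint.

Once its sample indices are fixed, a round reads and changes only the coordinates of its mask. Rounds with disjoint masks therefore commute. So we can execute both runs level by level without changing their outputs. Let $\Delta^{(h)}$ be their difference after level $h$.

For a round $t$ on level $h$, Lemma 3 gives

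$$\|P_t\Delta^{(h)}\|\le\gamma\big(\|P_t\Delta^{(h-1)}\|+b_t\big). \tag{5}$$

By disjointness, $\|\Delta^{(h)}\|\le\gamma\big(\|\Delta^{(h-1)}\|+\sum_{t\text{ on level }h}b_t\big)$. Thus $\|\Delta_T\|\le\gamma^H\sum_tb_t$, and Lemma 2 gives $\mathcal E\le2B\gamma^H$.

In the convex case, (5) holds with $1$ in place of $\gamma$. Also, $b_t$ is independent of $\Delta^{(h-1)}$, which depends only on draws at lower levels. Square (5), sum over the level, and apply Cauchy–Schwarz:

$$\mathbb E\|\Delta^{(h)}\|^2\le\mathbb E\|\Delta^{(h-1)}\|^2+2\Big(\sum_{t\text{ on level }h}(\mathbb Eb_t)^2\Big)^{1/2}\mathbb E\|\Delta^{(h-1)}\|+\sum_{t\text{ on level }h}\mathbb Eb_t^2.$$

Let $D^2=\max_h\mathbb E\|\Delta^{(h)}\|^2$. Sum over the $H$ levels, apply Cauchy–Schwarz again, and solve the quadratic inequality:

$$D\le2\Big(H\sum_t(\mathbb Eb_t)^2\Big)^{1/2}+\Big(\sum_t\mathbb Eb_t^2\Big)^{1/2}. \tag{6}$$

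Now (2) and Lemma 2 give the convex bound.

For the lower bound, apply Lemma 4 to a longest chain, with $M=K$ and $\zeta=1/d$. ∎

### D.2 Proof of Lemma 1

Each window meets fewer than $2s$ windows. Hence there are at most $d(2s)^{k-1}$ sequences of $k$ windows in which consecutive windows intersect.

Choose $k_a$ rounds in epoch $a$, with $\sum_ak_a=k$. These rounds carry a prescribed sequence of windows with probability at most $\prod_a(d-k_a)!/d!$. There are $\prod_a\binom d{k_a}$ choices of the rounds. By the multinomial theorem, the expected number of chains of length $k$ is at most

$$d(2s)^{k-1}\sum_{(k_a)}\prod_a\frac1{k_a!}\le d(2s)^{k-1}\frac{(T/d)^k}{k!}\le\frac1{2p}\Big(\frac{2epT}k\Big)^k.$$

For $k=2epT+x$ with $x>0$, the right side is at most $e^{-x}/(2p)$. Take the least integer $k$ for which $x>\log\frac1{p\nu}$. ∎

## E Proofs for Section 4

### E.1 Proof of Theorem 5

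**Upper bound.** Lemma 3 gives $\|\Delta_T\|\le\sum_tb_t$, so $\mathcal E_{\rm cvx}\le2B$. Since the masks are shared, averaging its convex inequality over clients also gives

$$\mathbb E\|\Delta_{t+1}\|^2+\frac{\mathbb E\|u_t\|^2}{\eta LK}\le\mathbb E\|\Delta_t\|^2+2\bar b\,\mathbb E\|P_t\Delta_t\|+\mathbb Eb_t^2.$$

Put $W=\sum_{t<T}\mathbb E\|P_t\Delta_t\|$ and $D^2=2\bar bW+(\bar bT\sigma)^2$. Summing shows that

$$\max_{t\le T}\mathbb E\|\Delta_t\|^2\le D^2,\qquad\sum_t\mathbb E\|u_t\|^2\le\eta LKD^2. \tag{7}$$

Set $\Delta$, $u$ and $b$ to zero at negative times. Then

$$\|P_t\Delta_t\|\le\|P_t\Delta_{t-s}\|+\sum_{l=1}^s\big(\|u_{t-l}\|+b_{t-l}\big). \tag{8}$$

For $s\le l\le d-s$, the windows $I_t$ and $I_{t-l}$ are disjoint. Thus $P_t\Delta_{t-l}=P_t\Delta_{t-s}$ for all these lags, and there are at least $d/2$ of them. Each coordinate belongs to $s$ of any $d$ consecutive windows. Averaging over the lags therefore gives

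$$\sum_{t<T}\|P_t\Delta_{t-s}\|^2\le2p\sum_{t<T}\|\Delta_t\|^2.$$

Combine this with (7), (8) and Cauchy–Schwarz:

$$W\le TD\big(\sqrt{2p}+\sqrt{\beta s/T}\big)+sT\bar b.$$

Substituting into the definition of $D$ and solving, we obtain

$$D\le\bar bT\big(2\sqrt{2p}+2\sqrt{\beta s/T}+\sqrt{2s/T}+\sigma\big).$$

Since $s/T\le p$, Lemma 2 gives the upper bound.

**Lower bound.** Theorem 1(a) gives $\mathcal E_{\rm cvx}\ge B\sqrt p/4$. We may thus assume $\beta s/T>p$. Then $\beta>T/d\ge1$, so $\eta LKTp=\beta T/d\ge1$.

*Step 1: a bump that follows the window.* Let $\psi_{tK}$ have entry $\sqrt{2/s}\,\sin(\pi j/s)$ at coordinate $t+j-1$ for $1\le j<s$, and zeros elsewhere. The vectors $\psi_{tK}$ and $\psi_{(t+1)K}$ have unit norm, are supported in $I_t$, and have inner product $\cos(\pi/s)$. Join them by $K$ equal steps along the shorter great-circle arc.

This defines nonnegative unit vectors $\psi_\tau$ with $\|\psi_{\tau+1}-\psi_\tau\|\le\pi/(sK)$. Both $\psi_\tau$ and $\psi_{\tau+1}$ are supported in the window of step $\tau$.

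*Step 2: a path of growing norm.* Let $n_{\tau,j}$ count the steps before $\tau$ in which coordinate $j$ is active. Define

$$q=\min\Big\{1,\frac{\beta s}{4\pi^2T}\Big\},\qquad c_{\tau,j}=\frac1d+\frac{n_{\tau,j}}{sKT},\qquad a_{\tau,j}=\sqrt{c_{\tau,j}+q\psi_{\tau,j}^2}.$$

Then $\|a_\tau\|^2=1+q+\tau/(KT)$. The increment $v_\tau=a_{\tau+1}-a_\tau$ is supported in the current window, and

$$\langle v_\tau,a_{\tau+1}\rangle\ge\tfrac12\big(\|a_{\tau+1}\|^2-\|a_\tau\|^2\big)=\frac1{2KT}.$$

Each of the $s$ active entries of $\sqrt{c_\tau}$ increases by at most $\sqrt d/(2sKT)$. The triangle inequality in $\mathbb R^2$, applied to each coordinate, gives

$$\|v_\tau\|^2\le\frac1{4pK^2T^2}+\frac{q\pi^2}{s^2K^2}\le\frac{\eta L}{2KT}.$$

*Step 3: the Hessians.* Set

$$Q_\tau=\frac{v_\tau v_\tau^\top}{\eta\langle v_\tau,a_{\tau+1}\rangle},\qquad g_\tau=\psi_{\tau+1}.$$

By Step 2, $Q_\tau$ is positive semidefinite with norm at most $L$. Also $(I-\eta Q_\tau)a_{\tau+1}=a_\tau$. In the notation of Lemma 6,

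$$\langle a_{\tau+1},Z_{\tau+1}\rangle=\langle a_\tau,Z_\tau\rangle+\langle a_{\tau+1},\psi_{\tau+1}\rangle\ge\langle a_\tau,Z_\tau\rangle+\sqrt q.$$

Since $\|a_{KT}\|^2\le3$, we get $\|Z_{KT}\|\ge KT\sqrt{q/3}$. Hence $\mathcal E_{\rm cvx}\ge B\sqrt{q/3}$. ∎

### E.2 Proof of Theorem 6

In round $t$, relabel coordinate $j$ by its age $(t+s-1-j)\bmod d$. The mask becomes the fixed projection $P$ onto ages $0,\dots,s-1$. Passing to the next round applies the cyclic shift $C$, which increases each age by one. On the range of $P$,

$$V_r=\sum_{l\ge1}r^{-l}PC^lP.$$

**Upper bound.** By Lemma 3, $\Delta_{t+1}=C(\Delta_t+v_t)$, where

$$v_t=Pv_t,\qquad\|v_t\|\le\alpha_+\|P\Delta_t\|+\gamma b_t.$$

In particular, $P\Delta_t=\sum_{l=1}^tPC^lPv_{t-l}$. Put $r=r_+(1+1/T)$, and for a sequence $x$ write $\|x\|_*^2=\sum_{t<T}r^{-2t}\|x_t\|^2$.

For $|\zeta|=1$, the entries of $\sum_{l\ge1}\zeta^lr^{-l}PC^lP$ are bounded in modulus by those of $V_r$. This matrix therefore has norm at most $\|V_r\|$. Extend $v$ by zero after time $T-1$. Parseval's identity then gives $\|P\Delta\|_*\le\|V_r\|\,\|v\|_*$.

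Entrywise, $V_r\le(r_+/r)V_{r_+}$, so $\alpha_+\|V_r\|\le T/(T+1)$. Consequently

$$\|v\|_*\le\frac T{T+1}\|v\|_*+\gamma\sum_tb_t.$$

It follows that

$$\|\Delta_T\|\le\sum_t\|v_t\|\le\sqrt T\,r^T\|v\|_*\le e\sqrt T\,(T+1)\,\gamma\,r_+^T\sum_tb_t.$$

Apply Lemma 2 and (2), and use $4e<11$.

**Lower bound.** Write $r=r_-$ and $\alpha=\alpha_-\le1$. Choose unit singular vectors $\phi,\psi\in\mathbb R^s$ with $\alpha V_r\phi=\psi$. Let $U$ be a symmetric orthogonal matrix on $\mathbb R^s$ with $U\psi=\phi$, namely a reflection or the identity. Extend $U$ by zero to $\mathbb R^d$, and put $A=I+\alpha U$.

Since $\alpha_-\le\alpha_+$, the eigenvalues of $A$ lie in $[(1-\eta L)^K,(1+\eta L)^K]$. Thus $Q=(I-A^{1/K})/\eta$ is supported on the window and has norm at most $L$. We use this $Q$ in every step of Lemma 6.

The vector $\Psi=\alpha\sum_{l\ge1}r^{-l}C^l\phi$ satisfies $P\Psi=\psi$ and

$$CA\Psi=C(\Psi+\alpha\phi)=r\Psi.$$

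So $r$ is an eigenvalue of $CA$. Let $a$ be a real unit left eigenvector for it, and put $b=C^\top a$. Then $Ab=ra$, which gives $r\le1+\alpha\|Pb\|$. Hence $\|Pb\|\ge r-1$.

Take $g_{K-1}=Pb/\|Pb\|$ and all other $g_\tau=0$. In age coordinates, the final vector of Lemma 6 is $(CA)^{T-1}Cg_{K-1}$. Its inner product with $a$ is $r^{T-1}\|Pb\|\ge(r-1)r^{T-1}$. ∎

### E.3 Proof of Corollary 2

By Theorem 6, $\log r_-\le\chi\log\gamma\le\log r_+$. Since $\eta LK=\beta/s\to0$, the quantities $s\alpha_\pm$ and $s\log\gamma$ all tend to $\beta$.

Suppose that $s\log r\to\lambda$ and $1/(r^d-1)\to c$, with both limits finite. View $V_r$ as a step kernel on $[0,1]^2$. It converges boundedly almost everywhere, and hence in Hilbert–Schmidt norm, to

$$e^{-\lambda(x-y)}(\mathbb 1_{y<x}+c).$$

Thus $\|V_r\|/s\to\|\mathcal V_{\lambda,c}\|$, where $\mathcal V_{\lambda,c}$ is the integral operator with this kernel.

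Let $(J\psi)(x)=\psi(1-x)$. The operator $\mathcal V_{\lambda,c}J$ has the same norm, and its kernel is symmetric and nonnegative. By the Schur test, the eigenvalue of any eigenfunction that is positive on $(0,1)$ equals this norm. We exhibit such an eigenfunction in each regime.

*Case $\beta<\pi/2$.* Let $\psi(x)=\sin(\beta x+\pi/4-\beta/2)$. Then $\psi'=\beta J\psi$, and

$$\rho(\beta):=\psi(1)/\psi(0)=\tan(\pi/4+\beta/2).$$

For $c=1/(\rho(\beta)-1)$,

$$\beta\,\mathcal V_{0,c}J\psi=\psi-\psi(0)+c\,(\psi(1)-\psi(0))=\psi.$$

The choice $r^d=\rho(\beta)$ has $s\log r=p\log\rho(\beta)\to0$. It therefore gives $\|V_r\|/s\to1/\beta$.

*Case $\beta>\pi/2$.* Let $\psi(x)=\sin\omega x$ and $\lambda(\beta)=-\omega\cot\omega>0$. Then $\psi(0)=0$, and

$$\psi'+\lambda\psi=\frac\omega{\sin\omega}\sin(\omega(1-x))=\beta J\psi.$$

Integrating gives $\beta\,\mathcal V_{\lambda,0}J\psi=\psi$. The choice $r=e^{\lambda(\beta)/s}$ has $r^d\to\infty$, so again $\|V_r\|/s\to1/\beta$.

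In either case, take $\beta'$ near $\beta$, and let $r'$ be the corresponding choice of $r$. Then $\alpha_\pm\|V_{r'}\|\to\beta/\beta'$. By monotonicity, eventually $r_\pm<r'$ if $\beta'>\beta$, and $r_\pm>r'$ if $\beta'<\beta$.

Letting $\beta'\to\beta$ gives $d\log r_\pm\to\log\rho(\beta)$ in the first case. In the second it gives $s\log r_\pm\to\lambda(\beta)=\beta|\cos\omega|$. Divide by $s\log\gamma\to\beta$. ∎

### E.4 Proof of Proposition 1

(a) Put $\theta=\pi/(s+1)$. Let $\phi_t$ be the unit vector on $I_t$ with entries proportional to $\sin\theta,\dots,\sin s\theta$, and let $\mathcal U$ be the span of all $\phi_t$. We first show that the only vectors of $\mathcal U$ supported in $I_t$ are multiples of $\phi_t$.

Identify vectors with polynomials modulo $X^d-1$. The sine recurrence gives

$$(1-2X\cos\theta+X^2)\sum_{j=1}^s\sin(j\theta)X^{j-1}=(1+X^{s+1})\sin\theta.$$

Since $2(s+1)$ divides $d$, the polynomial $\phi_0$ divides $X^d-1$. Every element of $\mathcal U$ is therefore divisible by $\phi_0$, which has degree $s-1$. This proves the claim for $t=0$, and translation gives it for every $t$.

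In (3), let $Q$ be $L$ times the orthogonal projection onto $\mathcal U^\perp$, and let $g=\frac12(\mathbf 1/\sqrt d+\phi_{T-1})$. By the claim, the powers of $I-\eta P_tQP_t$ converge to $I-P_t+\phi_t\phi_t^\top$, and so do their running averages. Under the cyclic order, $Y_t/K\to y_t$ as $K\to\infty$, where

$$y_0=0,\qquad y_{t+1}=(I-P_t)y_t+c_t\phi_t,\qquad c_t=\langle\phi_t,y_t+g\rangle.$$

All these vectors are nonnegative. We have $\langle\phi_t,\phi_{t-1}\rangle=\cos\theta$ and $\langle\phi_t,\mathbf 1\rangle\ge1/\|\phi_t\|_\infty\ge\sqrt{s/2}$. Hence, with $c_{-1}=0$,

$$c_t\ge c_{t-1}\cos\theta+\sqrt{p/8}.$$

The hypotheses force $s\ge3$, so $\cos\theta\ge e^{-\theta^2}$ and $(\cos\theta)^T\ge e^{-\pi^2}$. Therefore

$$\lim_{K\to\infty}\frac\epsilon B=\frac{\langle g,y_T\rangle}T\ge\frac{c_{T-1}}{2T}\ge\frac{e^{-\pi^2}}2\sqrt{p/8}.$$

Now consider the shuffled order. On this instance, a draw of the replaced example adds at most $2\eta\delta\|P_tg\|$ to the local difference. So (6) holds with $\|P_tg\|\,b_t$ in place of $b_t$. Since $\sum_t\|P_tg\|^2\le pT$,

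$$\epsilon\le2\sqrt p\,B\big(2\sqrt{H/T}+\sigma\big)=O(pB).$$

(b) Split the rounds into consecutive blocks of $h=s/3$. Throughout block $a\ge0$, the set $J_a=\{ah+h-1,\dots,ah+s-1\}$ is active. Consecutive sets share at least $s/3$ coordinates. Apply Lemma 4 with $M=Kh$, $\zeta=p/3$ and $k=\lfloor3T/s\rfloor$. Its condition $M\ge1/(\eta L)$ is exactly $\beta\ge3$. ∎
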